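\documentclass[journal]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Scalar Communication Beyond the Accelerated Rate:\\
Optimal Throughput for Every Curvature Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share a random seed can carry out distributed optimization by exchanging single real numbers. This keeps each message short but leaves open how many messages are needed in total. We determine this number, the throughput, up to logarithmic factors and for every curvature spectrum, among all protocols whose messages are linear measurements of the private data. Suppose that the total cost is convex, has a minimizer of norm at most $R$, and has curvature bounded by a privately held matrix with eigenvalues at most $\lambda_1\ge\dots\ge\lambda_d$. With $t_j=\lambda_jR^2/\varepsilon$, the optimal throughput for accuracy $\varepsilon$ is $\sum_j\min\{j,\sqrt{t_j},t_j\}$. The upper bound holds for general convex costs on any connected network and has no explicit dependence on $d$. The lower bound already holds for quadratics. For $\lambda_j\propto j^{-\alpha}$, the optimal error after $T$ scalars is of order $T^{-\alpha}$ when $1<\alpha\le2$ and $T^{-1-\alpha/2}$ when $\alpha>2$. In the second regime the agents exchange fewer real numbers than the classical iteration bound of Nesterov's method. The protocol refreshes shared directions at many rates and is steered by a cutting-plane method that runs in a sketched space.
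\end{abstract}

\section{Introduction}
A network of $N$ agents seeks to solve
\begin{equation}\label{eq:problem}
 \min_{z\in\R^d}F(z)=\sum\nolimits_{i=1}^Nf^i(z),
\end{equation}
where only agent $i$ knows $f^i$. When $d$ is large, a link may be unable to carry a whole vector. Rostami and Kia~\cite{RK} show that one real number per message suffices: each agent projects its state on a common random direction, which is redrawn often enough. Their guarantee calls for order $d$ redraws per unit time. They ask whether the total number of transmitted scalars can be reduced as well \cite[Remark III.1]{RK}. Their simulations also show that performance depends on how curvature is distributed over directions.

This paper finds how far the total can be reduced by linear encoding. If $\lambda_1\ge\dots\ge\lambda_d$ bound the curvatures of $F$, the answer is governed by
\begin{equation}\label{eq:Psi}
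 \Psi=\sum\nolimits_{j=1}^d\min\{j,\sqrt{t_j},t_j\},\qquad
 t_j=\frac{\lambda_jR^2}{\varepsilon}.
\end{equation}
A nearly flat direction costs the fraction $t_j$ of one scalar. A moderately curved direction costs the accelerated amount $\sqrt{t_j}$. The $j$th stiffest direction costs at most $j$, up to logarithms, however stiff it is.

\emph{Related Work:} The communication complexity of \eqref{eq:problem} goes back to Tsitsiklis and Luo~\cite{TL}; see \cite{KA,GLP} for later bounds in bits. Encoding a vector by its products with shared random directions appears in CORE~\cite{CORE} and FedScalar~\cite{FS}. Curvature matrices were used to guide compression in~\cite{SHR}, and accelerated random-subspace methods are studied in~\cite{OPT}. The closest bounds are those of Yue \emph{et al.}~\cite{CORE,YYFL}. They obtain $O(\sum_jt_j)$ scalars without acceleration, and report $\tO(\sum_j\sqrt{\lambda_j/\mu})$ for $\mu$-strongly convex quadratics. Their accelerated extension to other costs assumes a Lipschitz Hessian and has an additional term of order $d\varepsilon^{-2/7}$. All of these spectral bounds grow at least like $\sqrt{\lambda_1}$. For flat spectra and function-value queries, order $d\sqrt{t_1}$ is known to be optimal when $t_1\le d^2$; see the account in~\cite{RM}.

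Several of our ingredients have precedents. Derezi\'nski and Sidford~\cite{DS} solve linear systems by a chain of sketches that ends in a small direct solve, which is the nearest relative of our architecture. We use randomized Nystr\"om deflation~\cite{HMT,FTU}, centroid cuts~\cite{Lev,New}, and level tests in the style of~\cite{Lan}. Our refresh schedule resembles the binary-tree mechanism of~\cite{DNPR}. Cutting-plane and accelerated methods are nested in~\cite{GSG}, where their iteration counts multiply. Lower bounds through the least eigenvalue of a Wishart matrix were introduced in~\cite{BHSW} for gradient queries.

\emph{Contributions:} We give a protocol with throughput $\tO(1+\Psi)$ for general convex costs (Theorem~\ref{thm:upper}). Its dependence on the largest curvature is only logarithmic, so it improves on the sum of square roots even for quadratics. We then prove that no protocol based on linear measurements does better by more than logarithmic factors, for any spectrum (Theorem~\ref{thm:lower}). The main difficulty is the term $j$ in \eqref{eq:Psi}. For a quadratic, the restriction to $k$ stiff directions can be published once with $k^2$ numbers. For a general cost that restriction changes whenever the other variables move, and solving it again at each step is too expensive. We show that a single cutting-plane process can serve a whole accelerated pass, so that the numbers of cuts and of accelerated steps add. Its center also moves slowly enough on every time scale to be transmitted within the same budget.

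\section{Problem Formulation and Baseline Algorithm}\label{sec:problem}
The agents communicate over a connected undirected graph of diameter $D$ and have access to common randomness.

\begin{assump}\label{as:cost}
Each $f^i$ is differentiable, and $F$ is convex with a minimizer $z^\star$ satisfying $\|z^\star\|\le R$. Agent $i$ knows a symmetric matrix $H^i$ such that $H=\sum_iH^i$ satisfies
\begin{equation}\label{eq:smooth}
 F(z+e)\le F(z)+\ip{\nabla F(z)}{e}+\tfrac12e^\top He
\end{equation}
for all $z,e$. The $j$th largest eigenvalue of $H$ is at most $\lambda_j$. The numbers $R$ and $\lambda_1\ge\dots\ge\lambda_d$ are known to all agents.
\end{assump}

The eigenvectors of $H$ are not public, and no similarity between the local costs is required. We write $F^\star=F(z^\star)$ and set $\lambda_j=0$ for $j>d$.

An unrestricted real number can hold any amount of information in its digits, so a count of scalars is meaningful only for a specified class of encoders. A \emph{linear-encoding protocol} proceeds in steps. In each step, a linear functional $\mathcal L$ on pairs (function, matrix) is selected as an arbitrary measurable function of the common randomness and the earlier results. Every agent then learns
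\begin{equation}\label{eq:step}
 \sum\nolimits_i\mathcal L(f^i,H^i)=\mathcal L(F,H).
\end{equation}
Examples are $F(z)$, $u^\top\nabla F(z)$, $u^\top Hv$, and linear combinations of these. The output is any measurable function of the randomness and the results. The \emph{throughput} $T$ is the maximal number of steps. On a spanning tree, one step sends one scalar in each direction of each tree link.

Sending gradients one coordinate at a time gives the baseline.

\begin{thm}[See \cite{Nes,Lev,New}]\label{thm:base}
Under Assumption~\ref{as:cost} with $t_1\ge2$, a point with $F(z)-F^\star\le\varepsilon$ can be found from $O(\min\{\sqrt{t_1},d\log t_1\})$ evaluations of $F$ and $\nabla F$.
\end{thm}

The baseline throughput is therefore $\tO(d\min\{d,\sqrt{t_1}\})$. For a flat spectrum this is the order of $\Psi$. Throughout, $\tO$ hides absolute constants and a fixed power of $\log(2+t_1+\Psi)$.

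\section{Scalar Communication via Multirate Refreshing and Cuts}\label{sec:main}
Replacing $F$ by $16F(R\,\cdot)/\varepsilon$, we describe the protocol for $R=1$ and target accuracy $16$. Then $\lambda_j=16t_j$, which changes the sum in \eqref{eq:Psi} by at most a constant factor. We may assume $\lambda_1\ge32$, since otherwise $z=0$ is accurate enough.

Call a vector \emph{public} if every agent knows it. Call it \emph{distributed} if it equals $\sum_i\mathcal M(f^i,H^i)$ for a public linear map $\mathcal M$. The product of a public and a distributed vector takes one step. Hence $m$ steps turn a distributed vector $e$ into its public \emph{sketch of size $m$},
\[
 \hat e=\frac1m\sum\nolimits_{l=1}^m(u_l^\top e)\,u_l ,
\]
where the $u_l\sim\mathcal N(0,I_d)$ are fresh. Gaussian fourth moments give $\E\hat e=e$ and, for $M\succeq0$,
\begin{align}
 \E(\hat e-e)^\top M(\hat e-e)&=\frac{\|e\|^2\tr M+e^\top Me}{m}\nonumber\\
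 &\le\frac{2\|e\|^2\tr M}{m}.\label{eq:var}
\end{align}

\subsection{Splitting Off the Stiff Directions}
Let $k\ge2$ be the least integer with
\begin{equation}\label{eq:k}
 \lambda_{k+1}\le k^2,\qquad\sum\nolimits_{j>k}\lambda_j\le k^3,
\end{equation}
and put $\Lambda=3600k^2$. The agents draw a standard Gaussian matrix $\Omega\in\R^{d\times(2k+1)}$ and learn $\Omega^\top H\Omega$ in $O(k^2)$ steps. From it they form a public $U\in\R^{d\times r}$, $r\le2k+1$, such that the columns of $H^{1/2}U$ are an orthonormal basis of the range of $H^{1/2}\Omega$. Define
\begin{gather*}
 \Pi=I-UU^\top H,\qquad B=H-HUU^\top H,\\
 \Phi(x)=F(U\sigma+\Pi y),\qquad x=(\sigma,y)\in\R^r\times\R^d .
\end{gather*}
We have $U^\top HU=I$, $U^\top H\Pi=0$ and $\Pi^\top H\Pi=B$. So $\Phi$ is convex and satisfies \eqref{eq:smooth} with the matrix $\operatorname{diag}(I_r,B)$. It attains its minimum $F^\star$ at $(\sigma^\star,z^\star)$, where $\sigma^\star=U^\top Hz^\star$ and $\|\sigma^\star\|\le\sqrt{\lambda_1}$.

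For an affine function $\ell$ of $x$, we call $p=\nabla_y\ell$ its \emph{soft slope}. Let $\ell$ be the linearization of $\Phi$ at a public point $(\sigma,y)$. The agents obtain $z=U\sigma+\Pi y$ in $r$ steps, $\nabla_\sigma\ell=U^\top\nabla F(z)$ in $r$ steps, and $\ell(0)=F(z)-z^\top\nabla F(z)$ in one step. The soft slope $p=\nabla F(z)-HU\nabla_\sigma\ell$ is then a distributed vector.

\subsection{A Cutting-Plane Guide in a Sketched Space}
Let $J$ be the least integer with $4^J\ge320\Lambda$, so that $2^J=O(k)$, and set
\[
 \theta=\frac1{J+4},\qquad s=1-\theta,\qquad\eta=\frac\theta2 .
\]
Let $Q$ be an a priori bound on the number of linearizations in the whole protocol; we shall see that $Q=\tO(k)$. The agents draw one public matrix $S$ with $m_S=O(Q/\eta^2)$ rows and independent $\mathcal N(0,1/m_S)$ entries. For each linearization $\ell$ they compute $Sp$, which makes the affine function
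\[
 \tilde\ell(\sigma,v)=\ell(\sigma,0)+\ip{Sp}{v},\qquad(\sigma,v)\in\R^r\times\R^{m_S},
\]
public. The same formula defines $\tilde\ell$ for convex combinations of linearizations.

Put $b=1+\sqrt{\lambda_1}$, and let $\bar n=\tO(k)$ be the least integer with
\begin{equation}\label{eq:nbar}
\begin{aligned}
 \bar n&\ge4+4(2k+1)\ln\big(b\sqrt{2k+1}\big),\\
 \bar n&\ge3\cdot2^J\ln(4\bar n).
\end{aligned}
\end{equation}
Let $\pi$ be the product of the uniform law on $[-b,b]^r$ and $\mathcal N(0,\rho^2I_{m_S})$, where $\rho^2=5/\bar n$.

The \emph{guide} is a public convex set $K$, initially the whole space. Its \emph{center} $c=(\sigma,v)$ is the mean of $\pi$ conditioned on $K$, initially $0$. A \emph{cut} by $\ell$ replaces $K$ with $K\cap\{\tilde\ell\le\tilde\ell(c)\}$. By reflection symmetry, $v$ is a linear combination of the vectors $Sp$ of the cuts made so far. The same combination of the slopes $p$ themselves, with least-norm coefficients, is a distributed vector $\zeta$ satisfying
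\[
 S\zeta=v .
\]
Thus $(\sigma,\zeta)$ is the point that the center represents in the domain of $\Phi$. We write $(\Delta\sigma,\Delta\zeta)$ for its change over a stated period.

\subsection{Convergence under Multirate Refreshing}
For depths $i=0,\dots,J$ define
\begin{gather*}
 \gamma_i=\frac{\theta}{(1+s)^i},\qquad
 h_i=\frac{\big(s(1+s)^2\big)^{J-i}}{4\Lambda},\\
 m_i=\Big\lceil\eta^{-2}\sum\nolimits_j\min\{1,h_i\lambda_j,h_i\Lambda\}\Big\rceil .
\end{gather*}
From $(1+s)^2\ge4s$, $s^J\ge1/e$ and $(1+s)^J\ge2^{J-1}$ we get $h_0\ge10$ and
\begin{equation}\label{eq:params}
 h_i\le\frac{320}{4^i},\qquad
 \frac{\gamma_i^2}{h_i}=\frac{s^i\theta^2}{h_0}\le\frac{\theta^2}{10},\qquad
 \frac{\gamma_J}{2^J}\le\frac{h_J}{16}.
\end{equation}

\emph{The recursion.} Fix a level $\xi\in\R$. The procedure $\Step_i(x,w)$ takes two public points of $\R^r\times\R^d$. It returns a public point and an affine function $\ell\le\Phi$ with distributed soft slope, and it may cut the guide.

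For $i=J$, set $q=sx+\theta w$ and repeat the following.
\begin{enumerate}
\item Let $\ell$ be the linearization of $\Phi$ at $q$, with soft slope $p$.
\item If the current center $c$ satisfies
\begin{equation}\label{eq:test}
 \tilde\ell(c)\le\xi+2^{-J}\|Sp\|^2,
\end{equation}
return $q-h_J(0,\hat p)$ and $\ell$.
\item Otherwise cut by $\ell$, and add $\gamma_J(\Delta\sigma,\widehat{\Delta\zeta})$ to $q$, where the change is the one caused by this cut.
\end{enumerate}
The sketches here have size $m_J$.

For $i<J$, set $w'=(sx+w)/(1+s)$ and do the following.
\begin{enumerate}
\item Call $(x_1,\ell_1)=\Step_{i+1}(x,w')$. Let $p_1$ be the soft slope of $\ell_1$ and $(\Delta\sigma,\Delta\zeta)$ the change during this call.
\item Form a sketch $\hat e$ of size $m_{i+1}$ of
\begin{equation}\label{eq:e}
 e=\gamma_{i+1}\Delta\zeta-s^2h_{i+1}p_1 .
\end{equation}
\item Call $(x_2,\ell_2)=\Step_{i+1}\big(x_1,w'+(\gamma_{i+1}\Delta\sigma,\hat e)/\theta\big)$.
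\item Return $x_2$ and $\ell=(s\ell_1+\ell_2)/(1+s)$.
\end{enumerate}
The first term of \eqref{eq:e} tracks the guide and the second supplies momentum. The directions of this sketch are held throughout the second call. Large sketches are therefore refreshed rarely and small ones often.

\emph{The outer loop.} A \emph{pass} resets the guide and replaces $x$ by the point returned by $\Step_0(x,0)$. It is aborted if it makes $\bar n$ cuts. A \emph{trial} consists of $3/\theta$ consecutive passes and fails if one of them is aborted.

The protocol keeps a point $x$ and a presumed lower bound $\underline F$, initially $x=0$ and $\underline F=F(0)-\lambda_1/2$. While $\Gamma=\Phi(x)-\underline F\ge16$, it performs a \emph{stage}. With $n_{\rm st}=\lceil\log_{8/7}\lambda_1\rceil$, a stage runs $\lceil\log_2(10n_{\rm st})\rceil$ trials from $x$ at the level $\xi=\underline F+\Gamma/4$. If some trial ends at a point of value at most $\underline F+3\Gamma/4$, that point becomes $x$. Otherwise $\underline F$ is raised to $\xi-2$. The output is $U\sigma+\Pi y$ for the final $x=(\sigma,y)$.

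Four results in the Appendix support the analysis. Lemma~\ref{lem:deflate} bounds $k$ and the residual curvature $B$. Lemma~\ref{lem:embed} shows that $S$ nearly preserves products between slopes, although the slopes depend on $S$. Lemma~\ref{lem:cuts} bounds the number of cuts and the motion of the guide. Lemma~\ref{lem:held} controls the effect of held directions on slopes that depend on them.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:cost} hold and let $\varepsilon>0$. With probability at least $2/3$, the protocol gives all agents a common point $z$ with $F(z)-F^\star\le\varepsilon$. Its throughput is
\[
 \tO\Big(1+\sum\nolimits_{j=1}^d\min\{j,\sqrt{t_j},t_j\}\Big).
\]
Each agent evaluates its cost and gradient $\tO(k)$ times, and $k^2=O(1+\Psi)$.
\end{thm}

\begin{proof}
Condition on $\Omega$ and on the matrix $Z$ of Lemma~\ref{lem:embed}, and assume that the events of Lemmas~\ref{lem:deflate} and~\ref{lem:embed} hold. This has probability at least $0.8$. The remaining randomness consists of the independent sketch directions. A pass has a bounded number of operations, its centers are bounded, and $\nabla\Phi$ grows at most linearly. All expectations below are therefore finite.

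Suppose for now that $\xi\ge F^\star+2$, so that no pass is aborted by Lemma~\ref{lem:cuts}. Consider a call $(x^+,\ell)=\Step_i(x,w)$ that starts with center $c$ and makes $n$ cuts, and let $p$ be the soft slope of $\ell$. We claim that, conditionally on the history before the call,
\begin{align}
 \E\Phi(x^+)\le\E\Big[&s\Phi(x)+\theta\ell(w)+\gamma_i\big(\xi-\tilde\ell(c)\big)\nonumber\\
 &-\frac{h_i}2\|p\|^2+(J-i+1)\frac{\theta^2n}{\bar n}\Big].\label{eq:inv}
\end{align}
Put $a=\theta s/(1+s)\in[\theta/3,\theta/2]$ and $M_i=h_iB(I+h_iB)^{-1}$. By Lemma~\ref{lem:deflate} and \eqref{eq:params},
\begin{equation}\label{eq:facts}
 \tr M_i\le\eta^2m_i,\qquad
 20\cdot\frac{5\eta^2\gamma_i^2}{2ah_i}\le\frac{15}4\theta^3\le\theta^2 .
\end{equation}

\emph{Step 1: depth $J$.} Write $\gamma,h$ for $\gamma_J,h_J$. The point $q$ that passes \eqref{eq:test} has the form
\[
 q=sx+\theta w+\gamma(\Delta\sigma,\Delta\zeta)+(0,\omega),
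\]
where the change is taken over the whole call and $\omega$ is the sum of the scaled sketch errors. Each of these errors has conditional mean zero, and whether it occurs is decided before it is drawn. By \eqref{eq:var}, \eqref{eq:facts} and Lemma~\ref{lem:cuts},
\[
 \E\omega=0,\qquad\E\,\omega^\top M_J\omega\le2\eta^2\gamma^2\cdot20\,\E n/\bar n .
\]
The test reads
\[
 \tilde\ell(c)+\ip{\nabla_\sigma\ell}{\Delta\sigma}+\ip{Sp}{S\Delta\zeta}\le\xi+2^{-J}\|Sp\|^2 .
\]
Using $\Phi(q)=\ell(q)$, $\|Sp\|^2\le2\|p\|^2$ and \eqref{eq:params}, we obtain
\begin{align*}
 \Phi(q)\le{}&s\ell(x)+\theta\ell(w)+\gamma\big(\xi-\tilde\ell(c)\big)+\tfrac h8\|p\|^2\\
 &+\gamma\big(\ip p{\Delta\zeta}-\ip{Sp}{S\Delta\zeta}\big)+\ip p\omega .
\end{align*}
Apply Lemma~\ref{lem:held} to the second line. Since $a\le1/8\le s$, $\ell(x)\le\Phi(x)$ and $\|\Delta\zeta\|^2\le20n/\bar n$, inequality \eqref{eq:facts} gives
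\begin{align*}
 \E\Phi(q)\le\E\big[&s\Phi(x)+\theta\ell(w)+\gamma(\xi-\tilde\ell(c))\\
 &+\tfrac h4\|p\|^2+\theta^2n/\bar n\big].
\end{align*}
Finally, $h\|B\|\le1/4$ and $h\tr B\le\eta^2m_J$. Smoothness and \eqref{eq:var} show that the move to $q-h(0,\hat p)$ lowers $\Phi$ in conditional expectation by at least $(1-\frac18-\eta^2)h\|p\|^2\ge\frac34h\|p\|^2$. This proves \eqref{eq:inv} for $i=J$.

\emph{Step 2: depth $i<J$.} Write $\gamma,h$ for $\gamma_{i+1},h_{i+1}$, and let $p_2$ be the soft slope of $\ell_2$. The second call starts with center $c+(\Delta\sigma,S\Delta\zeta)$. Add \eqref{eq:inv} for the second call to $s$ times \eqref{eq:inv} for the first. The terms containing $\Delta\sigma$ cancel, and $(1+s)\gamma=\gamma_i$. Moreover,
\begin{align*}
 s^2\Phi(x)+\theta(s\ell_1+\ell_2)(w')
 =s^2\Phi(x)+\theta s\ell(x)+\theta\ell(w)&\\
 \le s\Phi(x)+\theta\ell(w)-a\big(\Phi(x)-\ell_2(x)\big).&
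\end{align*}
Hence
\begin{align*}
 \E\Phi(x_2)\le\E\big[&s\Phi(x)+\theta\ell(w)+\gamma_i(\xi-\tilde\ell(c))\\
 &+(J-i)\theta^2n/\bar n+X\big],
\end{align*}
where, with $\omega=\hat e-e$,
\begin{align*}
 X={}&\gamma\big(\ip{p_2}{\Delta\zeta}-\ip{Sp_2}{S\Delta\zeta}\big)+\ip{p_2}\omega\\
 &-a\big(\Phi(x)-\ell_2(x)\big)-s^2h\ip{p_1}{p_2}\\
 &-\tfrac h2\big(s\|p_1\|^2+\|p_2\|^2\big).
\end{align*}
Apply Lemma~\ref{lem:held} to $\ell_2$. We have $\E\omega=0$ and
\[
 \E\,\omega^\top M_{i+1}\omega\le4\eta^2\,\E\big[\gamma^2\|\Delta\zeta\|^2+s^4h^2\|p_1\|^2\big].
\]
The lemma thus cancels the gap term and adds three terms:
\begin{itemize}
\item $ah\|p_2\|^2$, which is at most $\frac h2(1-s)\|p_2\|^2$;
\item $(2\eta^2s^4h/a)\|p_1\|^2=\frac h2s^3(1-s^2)\|p_1\|^2$, which is at most $\frac h2(s-s^3)\|p_1\|^2$;
\item $5\eta^2\gamma^2\|\Delta\zeta\|^2/(2ah)$, which is at most $\theta^2n/\bar n$ by Lemma~\ref{lem:cuts} and \eqref{eq:facts}.
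\end{itemize}
Consequently
\[
 \E X\le\E\big[-\tfrac{sh}2\|sp_1+p_2\|^2+\theta^2n/\bar n\big].
\]
Since $sp_1+p_2=(1+s)p$ and $h_i=s(1+s)^2h$, this proves \eqref{eq:inv}.

\emph{Step 3: accuracy.} In a pass we have $w=0$, $c=0$, $\gamma_0=\theta$ and $\tilde\ell(0)=\ell(0)$. So \eqref{eq:inv} yields
\[
 \E\Phi(x^+)\le s\Phi(x)+\theta(\xi+1).
\]
Consider a stage with $\underline F\le F^\star\le\xi-2$. As $s^{3/\theta}\le1/20$, the expected final value of a trial is at most
\[
 \xi+1+\tfrac3{80}\Gamma\le\underline F+0.35\,\Gamma .
\]
By Markov's inequality each trial succeeds with probability at least $1/2$. The relation $\underline F\le F^\star$ holds initially, and it can be lost only when all trials of such a stage fail. Every stage multiplies $\Gamma$ by at most $7/8$, so there are at most $n_{\rm st}$ stages. With probability at least $0.9$ the relation is never lost, and then the output has error below $16$. The overall success probability is at least $0.7$.

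\emph{Step 4: throughput.} There are $\tO(1)$ passes, each with at most $2^J+\bar n$ linearizations. Thus $Q=\tO(k)$, and each linearization takes $2r+1+m_S=\tO(k)$ steps. By \eqref{eq:k}, $m_J=O(k/\eta^2)$. The deflation and all work at depth $J$ therefore take $\tO(k^2)$ steps.

The remaining sketches of a pass take at most $\sum_i2^im_i$ steps. For $t\ge0$ we have $\sum_{i\ge0}2^i\min\{1,320\cdot4^{-i}t\}=O(\min\{t,\sqrt t\})$. Hence
\[
 \sum_i2^im_i=O\Big(2^J+\eta^{-2}\sum_j\min\{k,\sqrt{\lambda_j},\lambda_j\}\Big).
\]
In the last sum, the indices $j\le k$ contribute at most $k^2$ and the others $O(\Psi)$. Lemma~\ref{lem:deflate} gives $k^2=O(1+\Psi)$.
\end{proof}

\begin{rem}[Time on the network]
The steps form $\tO(k)$ batches, within which no functional depends on another result of the same batch. Pipelined on a breadth-first tree, a batch of $m$ steps takes $m+O(D)$ rounds at one scalar per link and direction per round. The protocol thus ends after $\tO(1+\Psi+Dk)$ rounds. Repeating it $O(\log(1/\delta))$ times and keeping the point of least value reduces the failure probability to $\delta$.
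\end{rem}

\subsection{Optimality of the Throughput}
We return to the original scaling of Assumption~\ref{as:cost}.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix any $\lambda_1\ge\dots\ge\lambda_d\ge0$, $R$ and $\varepsilon$ with $t_1\ge100$. Suppose that a linear-encoding protocol finds a point with $F(z)-F^\star\le\varepsilon$, with probability at least $2/3$, for every quadratic instance of Assumption~\ref{as:cost}. Then
\[
 T\ge\frac{c_0}{\log^4(2d)}\sum\nolimits_{j=1}^d\min\{j,\sqrt{t_j},t_j\}.
\]
\end{thm}

\begin{proof}
Normalize $R=\varepsilon=1$, so that $t_j=\lambda_j$, and let $\psi_n$ be the $n$th term of the sum. It suffices to show that
\begin{equation}\label{eq:each}
 n\psi_n=O\big(T\log^3(2d)\big)\quad\text{for every }n\le d,
\end{equation}
since dividing by $n$ and summing then gives the theorem. The costs $50(z_1\pm1)^2$ have no common solution, so $T\ge1$. We may therefore assume that $n\psi_n$, and hence $n$, exceeds any given constant.

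Give agent $1$ the cost $F(z)=\frac12z^\top Hz-g^\top z$, depending on the first $n$ coordinates only, and give the others zero. Every step is then a linear measurement of $(H,g)$.

\emph{Case 1: $\lambda_n\ge16$.} We build a test of the kind excluded by Lemma~\ref{lem:wishart}. Let $W\succeq0$ be an unknown $n\times n$ matrix with $\|W\|\le10n$. Put
\[
 \kappa=\min\{\lambda_n/8,n^2\},\quad\nu=\frac{\kappa-1}{10n^2},\quad H=8(I+n\nu W).
\]
The eigenvalues of $H$ lie in $[8,\lambda_n]$, so a point with error at most $1$ is within $1/2$ of the minimizer.

Let $e$ be a known vector, and suppose $H^{-1}e$ is known to lie within $\varrho$ of $z_0$. Running the protocol with $g=(e-Hz_0)/\varrho$ halves this radius, and all its measurements are affine in $W$. We repeat each run $O(\log n)$ times and keep the best value. For any fixed $C$, we can thus apply
\[
 G=(1+\nu)(I+n\nu W)^{-1}
\]
to $e$ with error at most $n^{-C}\|e\|$ and failure probability at most $n^{-C}$, using $O(T\log^2n)$ measurements of $W$.

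Always $0\preceq G\preceq(1+\nu)I$. If $\lambda_{\min}(W)\ge1/n$, then $\|G\|\le1$. If $\lambda_{\min}(W)\le1/(2n)$, then $\|G\|\ge1+\nu/3$. Let $\mathsf T_l,\mathsf U_l$ be the Chebyshev polynomials of the first and second kinds, and choose $l=O(\nu^{-1/2}\log n)$ with $\mathsf T_l(1+\nu/3)\ge n^2$. For a uniformly random unit vector $e$, the norm $\|\mathsf T_l(G)e\|$ is at most $1$ in the first case. In the second it is at least $3$, except with probability $O(n^{-3/2})$.

We evaluate $\mathsf T_l(G)e$ by the three-term recurrence. An error made with $j$ steps remaining is multiplied by $\mathsf U_j(G)$. For $j\le l$, both $\|\mathsf T_j(G)\|$ and $\|\mathsf U_j(G)\|$ are at most $(l+1)\exp(l\sqrt{2\nu})=n^{O(1)}$. By induction on the steps, a large enough $C$ keeps the accumulated error below $1/2$. Accepting when the computed norm is at most $2$ therefore separates the two cases with error probability at most $1/n$. Lemma~\ref{lem:wishart} now forces $n^2=O(T\nu^{-1/2}\log^3n)$. This says $n\sqrt\kappa=O(T\log^3n)$, which gives \eqref{eq:each}.

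\emph{Case 2: $\lambda_n<16$.} Put $\tau=\min\{1,\lambda_n\}$, so that $\psi_n\le4\tau$. Draw $u$ uniformly from the unit sphere of $\R^n$ and let
\[
 (H,g)=\big(96uu^\top+\tfrac\tau2I,\;24u\big)+\frac{\tau}{150n}Y .
\]
Here $Y$ is standard Gaussian on the space of pairs (symmetric matrix, vector), with the Frobenius and Euclidean norms. This space has dimension at most $2n^2$, so the noise has norm at most $\tau/10$ with probability at least $0.99$.

On that event, $H\succeq0.4\tau I$, its top eigenvalue is below $100$, and the others are at most $0.6\tau$. The noiseless minimizer has norm at most $1/4$, and the noise moves it by less than $1/3$. The instance is therefore admissible. Also $F(u/4)\le-2.95$, while every $z$ satisfies, with $\beta=u^\top z$,
\[
 F(z)\ge48\beta^2-24\beta+0.1\tau\|z\|^2-0.025 .
\]
A successful output thus has $\beta\ge1/13$ and $\|z\|^2\le11/\tau$. Its direction has inner product at least $\sqrt{\tau/2000}$ with $u$.

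A fixed direction has this property with probability at most $e^{-n\tau/4000}$. By Fano's inequality, the transcript carries at least $0.66\,n\tau/4000-\ln2$ nats of information about $u$. On the other hand, the measurements may be taken orthonormal. Each is then a signal of magnitude at most $100$, after removing the known part $\frac\tau2I$, plus independent Gaussian noise of standard deviation $\tau/(150n)$. It carries $O(\log(n/\tau))=O(\log n)$ nats. Hence $n\tau=O(T\log n)$, which gives \eqref{eq:each}.
\end{proof}

For strongly convex costs, the setting of~\cite{RK}, the formula simplifies.

\begin{cor}\label{cor:sc}
Restrict Assumption~\ref{as:cost} to $\mu$-strongly convex $F$, where $0<\mu\le\lambda_d$. Up to factors polylogarithmic in $2d\lambda_1/\mu$, the least throughput of a linear-encoding protocol for accuracy $\mu R^2/8$ is
\[
 \Psi_\mu=\sum\nolimits_{j=1}^d\min\big\{j,\sqrt{\lambda_j/\mu}\big\}.
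\]
This accuracy halves the distance bound, and distance $2^{-l}R$ is reached with throughput $\tO(\Psi_\mu)\,l\log(2l)$.
\end{cor}

\begin{proof}
Here $t_j=8\lambda_j/\mu$. The upper bounds follow from Theorem~\ref{thm:upper}, by recentering after each halving and reducing each failure probability to $1/(3l)$.

For the lower bound, normalize $R=1$ and $\mu=8$. The instances of Case 1 become $8$-strongly convex when $4z_j^2$ is added for each $j>n$. This covers the indices with $\lambda_j\ge16$. The other indices contribute $O(d)$, so it remains to show $T\ge d/10$. Take $F(z)=4\|z\|^2-8u^\top z$ with $u$ uniform on the unit sphere, and let $P$ project on the measured directions. If $T<d/10$, rotational invariance gives $\E\|Pu\|^2\le1/10$, so $\|Pu\|^2\ge3/4$ has probability at most $2/15$. Otherwise $u$ and $2Pu-u$ are equally likely and more than $1$ apart. The success probability is then at most $1/2+1/15<2/3$.
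\end{proof}

\begin{rem}[Scope]
As in~\cite{RK}, messages are exact real numbers. Unlike that scheme, ours uses a spanning tree, curvature bounds and auxiliary memory. Local computation is not counted; it includes exact centroids in dimension $\tO(k)$. The lower bound allows arbitrary adaptive processing of everything received. It does not cover encoders that are nonlinear in the private cost, such as projections of states produced by private gradient flows.
\end{rem}

\section{Example}\label{sec:example}
In distributed logistic regression, agent $i$ holds $m$ features $a_{i,l}$ with labels $y_{i,l}=\pm1$, and we may take
\begin{align*}
 f^i(z)&=\frac1{Nm}\sum\nolimits_l\log\big(1+e^{-y_{i,l}a_{i,l}^\top z}\big),\\
 H^i&=\frac1{4Nm}\sum\nolimits_la_{i,l}a_{i,l}^\top .
\end{align*}
The relevant spectrum is that of the pooled features, however the data are divided. Suppose a minimizer of norm at most $R$ exists and $\lambda_j=Lj^{-\alpha}$ with $\alpha>1$. Write $t=LR^2/\varepsilon$ and let $d\ge t^{1/\alpha}$.

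The $j$th term of \eqref{eq:Psi} equals $j$ up to $j=t^{1/(\alpha+2)}$. It equals $\sqrt t\,j^{-\alpha/2}$ from there up to $j=t^{1/\alpha}$, and $tj^{-\alpha}$ afterwards. Summation gives the following orders, up to logarithms. By Theorem~\ref{thm:lower} they are optimal over all costs with this spectrum.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
Decay & Throughput & Error after $T$ scalars\\
\hline
$1<\alpha\le2$ & $t^{1/\alpha}$ & $LR^2\,T^{-\alpha}$\\
$\alpha>2$ & $t^{2/(\alpha+2)}$ & $LR^2\,T^{-1-\alpha/2}$\\
\hline
\end{tabular}
\end{center}

In both rows $k=O(t^{1/(\alpha+2)})$. For $\alpha=6$, the protocol sends $\tO(t^{1/4})$ scalars and evaluates $\tO(t^{1/8})$ gradients. The sum of square roots is of order $t^{1/2}$, the unaccelerated bound is of order $t$, and Nesterov's method with full vectors has the bound $d\,t^{1/2}$.

If the regularizer $\frac\mu2\|z\|^2$ is added and $\alpha>2$, Corollary~\ref{cor:sc} gives $\tO(d+(L/\mu)^{2/(\alpha+2)})$ scalars per halving. Up to logarithms, this is the cost of sending one vector for every condition number up to $d^{1+\alpha/2}$.

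\section{Conclusions}
Up to logarithmic factors, the throughput of linear scalar encoding is $\sum_j\min\{j,\sqrt{t_j},t_j\}$, and general convex costs need no more than quadratics. For flat spectra, such encoding cannot substantially improve on sending whole gradients coordinate by coordinate. For summable spectra the throughput is bounded independently of the dimension, and for decay faster than $j^{-2}$ the error falls faster than $T^{-2}$. Questions not treated here include quantized messages, protocols that learn the curvature matrices as they run, and costs whose stiff directions change with the position.

\appendix[Auxiliary Results]
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

The first four lemmas use the normalization $R=1$, $\lambda_j=16t_j$.

\begin{lem}[Deflation]\label{lem:deflate}
We have $k^2=O(1+\Psi)$. With probability at least $0.9$, the $j$th largest eigenvalue of $B$ is at most $\min\{\lambda_j,\Lambda\}$ for every $j$.
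\end{lem}
\begin{proof}
Let $\Psi'=\sum_j\min\{j,\sqrt{\lambda_j},\lambda_j\}\le16\Psi$. We show that any integer $l\ge2$ with $l^2>2\Psi'$ satisfies \eqref{eq:k}. If $\lambda_l\ge l^2$, the first $l$ terms of $\Psi'$ would be $1,\dots,l$, whose sum exceeds $l^2/2$. So $\lambda_l<l^2$. For $j>l$, the number $\lambda_j$ is then at most $l$ times the $j$th term of $\Psi'$. Hence $\sum_{j>l}\lambda_j\le l\Psi'\le l^3$.

Let $P$ project on the range of $H^{1/2}\Omega$. Then $B=H^{1/2}(I-P)H^{1/2}$, so $0\preceq B\preceq H$. If $2k+1>d$, then $B=0$ almost surely. Otherwise \cite[Theorem 10.6]{HMT}, with rank $k$ and oversampling $k+1$, gives
\[
 \E\|(I-P)H^{1/2}\|\le2\sqrt{\lambda_{k+1}}+\frac{e\sqrt{2k+1}}{k+1}\Big(\sum_{j>k}\lambda_j\Big)^{1/2}.
\]
The right side is at most $6k$. Markov's inequality gives $\|B\|\le(60k)^2=\Lambda$ with probability at least $0.9$.
\end{proof}

\begin{lem}[Adaptive embedding]\label{lem:embed}
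The run can be written as a function of $\Omega$, the sketch directions, and a matrix $Z$ independent of both. If $m_S\ge CQ/\eta^2$ for a suitable absolute constant $C$, there is an event of probability at least $0.9$, depending on $Z$ only, on which
\begin{equation}\label{eq:embed}
 |\ip{Se}{Se'}-\ip e{e'}|\le\eta\|e\|\|e'\|
\end{equation}
for all $e,e'$ in the span $\mathcal V$ of the soft slopes of the run.
\end{lem}
\begin{proof}
Fix $\Omega$ and the sketch directions. Let $e_1,e_2,\dots$ be the Gram--Schmidt basis of the soft slopes, taken in order of appearance. The run depends on $S$ only through the images of these slopes. So $e_j$ is determined by $Se_1,\dots,Se_{j-1}$ and is orthogonal to $e_1,\dots,e_{j-1}$. By rotational invariance, the vectors $Se_j$ are independent with law $\mathcal N(0,I/m_S)$.

Complete them by independent copies to a matrix $Z$ with $Q$ columns. Its law does not depend on the variables we fixed, which proves the independence. Its singular values lie within $(\sqrt Q+3)/\sqrt{m_S}$ of $1$ with probability at least $1-2e^{-9/2}$ \cite[Corollary 5.35]{Ver}. For large $C$ this gives $\|Z^\top Z-I\|\le\eta$, and hence \eqref{eq:embed}.
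\end{proof}

\begin{lem}[Motion and number of cuts]\label{lem:cuts}
Assume \eqref{eq:embed}. Over any part of a pass containing $n$ cuts,
\[
 \|\Delta\zeta\|^2\le20n/\bar n .
\]
If $\xi\ge F^\star+2$, a pass makes fewer than $\bar n$ cuts.
\end{lem}
\begin{proof}
Every half-space containing the mean of a log-concave law has mass at least $1/e$ \cite[Lemma 5.12]{LV}. A cut thus keeps at least the fraction $1/e$ of $\pi(K)$. If $\tilde\ell$ is nonconstant, it keeps at most the fraction $1-1/e$.

\emph{Step 1: motion.} Let $K'\subset K$ be separated by $n$ cuts, and let $v_K$ be the mean of $v$ on $K$. Conditioned on $K$, the density of $v$ is that of $\mathcal N(0,\rho^2I)$ times a log-concave function. The same holds for its exponential tilts, so they all have covariance at most $\rho^2I$ \cite{BL}. Integrating twice gives $\ln\E_K\exp\ip g{v-v_K}\le\rho^2\|g\|^2/2$ for every $g$. By Jensen's inequality and $\pi(K')\ge e^{-n}\pi(K)$,
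\[
 \ip g{\Delta v}\le\ln\E_{K'}\exp\ip g{v-v_K}\le n+\rho^2\|g\|^2/2 .
\]
Taking $g=\Delta v/\rho^2$ yields $\|\Delta v\|^2\le2\rho^2n$. By \eqref{eq:embed}, $\|\Delta\zeta\|^2\le2\|\Delta v\|^2\le20n/\bar n$.

\emph{Step 2: number.} Suppose that $\bar n$ cuts have been made. By \eqref{eq:embed}, the functional $Se\mapsto\ip e{z^\star}$ is well defined on $S\mathcal V$ and has norm at most $\sqrt2$. Let $v^\star$ represent it. For every cut and every $\sigma$ with $\|\sigma-\sigma^\star\|\le1$,
\[
 \tilde\ell(\sigma,v^\star)=\ell(\sigma,z^\star)\le\Phi(\sigma,z^\star)\le F^\star+\tfrac12 .
\]
The center $c$ at the time of that cut failed \eqref{eq:test}, so
\[
 \tilde\ell(c)>F^\star+2+2^{-J}\|Sp\|^2\ge F^\star+1+2^{1-J/2}\|Sp\| .
\]
In particular, $\tilde\ell$ is nonconstant.

Let $A$ be the set of $g$ with $|\ip{Sp}g|\le2^{1-J/2}\|Sp\|$ for all $\bar n$ cuts. Then $K$ contains every point $(\sigma,v^\star+g)$ with $\|\sigma-\sigma^\star\|\le1$ and $g\in A$. By \eqref{eq:nbar}, the Gaussian mass of $A$ is at least $1-2\bar n\exp(-2^{1-J}/\rho^2)\ge1/2$. Since $A=-A$, the mass of $v^\star+A$ is at least
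\[
 \tfrac12\exp\big(-\|v^\star\|^2/(2\rho^2)\big)\ge\tfrac12e^{-\bar n/5}.
\]
The unit ball about $\sigma^\star$ lies in $[-b,b]^r$ and has relative volume at least $(b\sqrt r)^{-r}$. By \eqref{eq:nbar} again,
\[
 \pi(K)\ge e^{-\bar n/5-\bar n/4}>(1-1/e)^{\bar n},
\]
which is impossible after $\bar n$ nonconstant cuts.
\end{proof}

\begin{lem}[Held directions]\label{lem:held}
Assume \eqref{eq:embed}. Let $\ell\le\Phi$ be affine with soft slope $p\in\mathcal V$, let $\Delta\zeta\in\mathcal V$, and let $a,h,\gamma>0$. Put $M=hB(I+hB)^{-1}$. For every $x$ and every $\omega\in\R^d$,
\begin{align*}
 &\gamma\big(\ip p{\Delta\zeta}-\ip{Sp}{S\Delta\zeta}\big)+\ip p\omega\\
 &\quad\le a\big(\Phi(x)-\ell(x)\big)+ah\|p\|^2\\
 &\qquad+\frac{\eta^2\gamma^2\|\Delta\zeta\|^2+\omega^\top M\omega}{2ah}
 +\ip{\nabla_y\Phi(x)}{(I-M)\omega}.
\end{align*}
The last term does not involve $\ell$. It has mean zero when $x$ is fixed and $\E\omega=0$.
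\end{lem}
\begin{proof}
By \eqref{eq:embed} and Young's inequality, the first term on the left is at most $\frac{ah}2\|p\|^2+\eta^2\gamma^2\|\Delta\zeta\|^2/(2ah)$. Put $\omega_1=(I-M)\omega$. Evaluating $\ell\le\Phi$ at $x+(0,\omega_1)/a$ and using smoothness gives
\[
 \ip p{\omega_1}\le a\big(\Phi(x)-\ell(x)\big)+\ip{\nabla_y\Phi(x)}{\omega_1}+\frac{\omega_1^\top B\omega_1}{2a}.
\]
Also $\ip p{M\omega}\le\frac{ah}2\|p\|^2+\|M\omega\|^2/(2ah)$. Add the three bounds and use $h(I-M)B(I-M)+M^2=M$.
\end{proof}

\begin{lem}[Sections of the semidefinite cone]\label{lem:wishart}
For large $n$, no randomized test making at most $n^2/4$ adaptive linear measurements has the following property. For every $n\times n$ matrix $W\succeq0$ with $\|W\|\le10n$, it accepts with probability at least $1-1/n$ if $\lambda_{\min}(W)\ge1/n$, and with probability at most $1/n$ if $\lambda_{\min}(W)\le1/(2n)$.
\end{lem}
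\begin{proof}
Suppose such a test exists. Let $W=YY^\top$ with $Y\in\R^{n\times(n+1)}$ standard Gaussian. Its density on the semidefinite cone is proportional to $e^{-\tr W/2}$. Translation by $I/n$ shows that $\lambda_{\min}(W)\ge1/n$ has probability $e^{-1/2}$. Moreover $\|W\|\le10n$ with probability $1-o(1)$ \cite[Corollary 5.35]{Ver}.

Condition on the randomness of the test, on its measurements, and on $\tr W$. Then $W$ is uniform on a compact convex set $\mathcal C$, the intersection of the cone with an affine space. Almost surely
\[
 \dim\mathcal C\ge n(n+1)/2-n^2/4-1\ge n^2/4 .
\]
Let $\mathcal A$ be the event that the test accepts and $\mathcal C$ contains some $W_0$ with $\|W_0\|\le10n$. This event is determined by the conditioning and has probability at least $1/2$ for large $n$.

On $\mathcal A$, put $\delta=1/(20n^2)$. The set $\delta W_0+(1-\delta)\mathcal C$ has relative volume at most $(1-\delta)^{n^2/4}\le e^{-1/80}$. Any $W\in\mathcal C$ outside it equals $\delta W_0+(1-\delta)W'$, where $W'$ lies in the affine space but outside the cone. An eigenvector of $W'$ with negative eigenvalue then shows that
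\[
 \lambda_{\min}(W)\le\delta\|W_0\|\le1/(2n).
\]
So with probability at least $\frac12(1-e^{-1/80})$ the test accepts a matrix with $\lambda_{\min}(W)\le1/(2n)$. The assumed property bounds this probability by $1/n+o(1)$, a contradiction.
\end{proof}

\end{document}
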